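# Short proofs of the convergence guarantees for Smooth Beta Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of estimating an $L$-Lipschitz probability function on $[0,1]^d$ from $t$ Bernoulli tests. Rolland et al. (2019) showed that their Smooth Beta Process has posterior mean squared error $\mathcal O(L^{2d/(d+2)}t^{-2/(d+2)})$, uniformly over the cube. We derive this theorem from a one-line identity for a ratio of Gamma variables. The proof needs no Beta moments, no conditioning on the test locations and no inverse moment of the number of neighbors. When the tests depend on contextual features, one integration by parts replaces the identity and gives both contextual theorems of the same paper. All constants are explicit.

## 1. Introduction

A simple way to learn a success probability that varies over a continuous space is to keep a Beta distribution at each point and update it with the outcomes of nearby tests (Goetschalckx et al., 2011). A query then costs one pass over the data, and the answer comes with a measure of uncertainty.

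Rolland et al. (2019) gave this method a guarantee. Their Smooth Beta Process (SBP) shares each outcome within a radius that shrinks with the number of tests, and their main result (their Theorem 1) is a rate of convergence for the posterior in $L_2$-norm. They also obtain this rate for a contextual version, CSBP (their Theorems 3 and 4). Their proofs compute two posterior moments for each possible number of neighbors. With contextual features, this takes several pages of binomial sums and tail estimates.

This paper proves the same guarantees without computing those moments. We work with a single draw from the posterior and bound its error by the fluctuations of two sums, whose variances are immediate.

### 1.1 The model and the difficulty

Let $\mathcal X=[0,1]^d$ carry an arbitrary norm $\|\cdot\|$, and let $D$ be its diameter. For the maximum norm, $D=1$. The unknown function is $\pi:\mathcal X\to[0,1]$.

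**Assumption 1.** For some $L>0$, we have $|\pi(x)-\pi(y)|\le L\|x-y\|$ for all $x,y\in\mathcal X$.

The data $\mathcal S$ consist of independent pairs $(x_i,s_i)$, $i=1,\dots,t$, with $x_i$ uniform on $\mathcal X$. In the *static setting*, $s_i\sim\mathrm{Bernoulli}(\pi(x_i))$ given $x_i$. For a query point $x$, an algorithm returns a distribution on $[0,1]$. We write $\theta=\tilde\pi(x|\mathcal S)$ for a draw from it and study

$$R(x)=\mathbb E_{\mathcal S}\Big(\mathbb E\big((\tilde\pi(x|\mathcal S)-\pi(x))^2\big)\Big)=\|\theta-\pi(x)\|_{L_2}^2 .$$

The $L_2$-norm is taken over the data and the draw together.

**Dynamic setting.** Here each test has a known, fixed context $B_i\in[0,1]$, and we put $A_i=1-B_i$. The context is perturbed by a centered noise $\epsilon_i$, independent of the test points and of the other noises. The test succeeds with probability $(A_i-\epsilon_i)\pi(x_i)+B_i+\epsilon_i$. After averaging over the noise, the pairs $(x_i,s_i)$ are still independent, and

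$$\Pr(s_i=0\mid x_i)=A_i\,(1-\pi(x_i)). \tag{1}$$

We use nothing else about the noise.

The difficulty in both settings is a random denominator. Static posterior moments are divided by functions of the number of neighbors. Dynamic ones are also divided by the normalizing constant of a mixture. Our proofs clear these denominators before averaging over the data.

### 1.2 Contributions

1. We prove the main theorem of Rolland et al. (2019) in a few lines, with an explicit constant, for every norm and up to the boundary of the cube (Theorem 1).
2. We obtain their two dynamic theorems from one short argument (Theorem 2). It does not need their hypothesis $\pi>0$, and its constant does not depend on the noise.

**Roadmap.** Section 2 discusses earlier proofs and the origin of our tools. Sections 3 and 4 treat the static and dynamic settings, each starting with a lemma about the posterior at one point and then adding smoothness. All proofs are in Appendix A.

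## 2. Related Work

**Beta processes with shared experience.** The kernel update is that of Goetschalckx et al. (2011). The algorithms, the choice of radius and the rates studied here are due to Rolland et al. (2019), and we know of no other proof of their theorems. Zhao et al. (2025) review and implement this family of methods.

**Local averaging.** The posterior mean of SBP is close to the window regression estimate, whose rate is classical (Györfi et al., 2002, Chapter 5). Adapting the textbook argument would shorten the original static proof, but would keep its three stages:

- insert the mean and variance of the Beta distribution;
- bound bias and variance given the test locations;
- average over the number of neighbors with a binomial inverse-moment lemma.

Our Lemma 1 replaces these stages with one identity. It combines two known ideas. One is the representation of a Beta variable as a ratio of Gamma variables (Devroye, 1986), which reads a posterior draw as a randomly weighted average, as in the Bayesian bootstrap (Rubin, 1981). The other is to trade a random denominator for its mean, which is standard for ratio estimators (see Doukhan and Lang, 2009).

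**Integration by parts for posteriors.** Lemma 2 is the Stein identity for the Beta distribution (Schoutens, 2001; Goldstein and Reinert, 2013; Döbler, 2015), applied to a linear function on a truncated interval. We use it in the spirit of Mou et al. (2019), who bound posterior moments through a Langevin diffusion by splitting the score into its population value and a perturbation. In our case the truncation only adds a boundary term of favorable sign, so no tail estimate is required.

## 3. Analysis of the static setting

We first bound the spread of a Beta variable with random parameters, and then apply the bound to SBP.

### 3.1 Point-wise case: a ratio of Gamma variables

Under the uniform prior, $S$ successes and $F$ failures lead to the posterior $\mathrm{Beta}(1+S,1+F)$. The next lemma handles the randomness of the counts and of the draw at once.

**Lemma 1.** *Let $\alpha,\beta>0$ be random variables, possibly dependent, with means $a,b$ and finite variances. Given $(\alpha,\beta)$, let $\theta\sim\mathrm{Beta}(\alpha,\beta)$. Then*

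$$\mathbb E\Big(\theta-\frac a{a+b}\Big)^2\le\frac{a+b+\operatorname{Var}\alpha+\operatorname{Var}\beta}{(a+b)^2}.$$

### 3.2 Using smoothness of $\pi$ through shared experience

> **Algorithm 1: SBP with uniform prior** (Rolland et al., 2019)
>
> **Input:** data $\mathcal S$, query point $x$, radius $\Delta$.
>
> 1. Let $K_i=1$ if $\|x_i-x\|\le\Delta$, and $K_i=0$ otherwise.
> 2. Count $S=\sum_iK_is_i$ and $F=\sum_iK_i(1-s_i)$.
>
> **Output:** $\mathrm{Beta}(1+S,1+F)$.

**Theorem 1.** *In the static setting, under Assumption 1, SBP satisfies*

$$\sup_{x\in\mathcal X}\sqrt{R(x)}\le L\Delta+2\sqrt{\frac{D^d}{t\Delta^d}} \tag{2}$$

*for all $t\ge1$ and $0<\Delta\le D$. In particular, take $\Delta=(L^2t)^{-1/(d+2)}$. As soon as $t$ is large enough that $\Delta\le D$,*

$$\sup_{x\in\mathcal X}R(x)\le\big(1+2D^{d/2}\big)^2\,L^{\frac{2d}{d+2}}\,t^{-\frac2{d+2}}. \tag{3}$$

*A query takes time $\mathcal O(t)$.*

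**Remark 1.** Bound (3), with the running time, is Theorem 1 of Rolland et al. (2019), for the radius chosen in their proof. The constant is $9$ for the maximum norm. If $L$ is unknown, (2) shows that any $\Delta\propto t^{-1/(d+2)}$ still gives the rate $t^{-2/(d+2)}$.

## 4. Analysis of the dynamic setting

We now turn to tests that follow (1).

### 4.1 Point-wise case: an integration by parts

Suppose that $N$ tests at one point share the context $B=1-A$ and give $S$ successes and $F$ failures. In terms of $u=1-\theta$, a test fails with probability $Au$. Under the uniform prior, the posterior density of $u$ is therefore

$$f(u)\propto u^F(1-Au)^S,\qquad 0\le u\le1. \tag{4}$$

The next lemma controls the gap between $F$ and the number of failures $NAu$ predicted by the draw.

**Lemma 2.** *Let $S,F\ge0$ be integers, $N=S+F$ and $A\in[0,1]$. If $u$ has density (4), then for every $c\in[0,1]$,*

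$$\mathbb E\big[(u-c)(NAu-F)\big]\le2 .$$

### 4.2 Using smoothness of $\pi$ through shared experience

CSBP treats the neighbors of $x$ as tests performed at $x$, all with their average context. Rolland et al. (2019) write its output as a Beta mixture. We check in Appendix A.3 that this mixture is the law (4).

> **Algorithm 2: CSBP with uniform prior and $A_i+B_i=1$** (Rolland et al., 2019)
>
> **Input:** data $\mathcal S$, contexts $B_i$, query point $x$, radius $\Delta$.
>
> 1. Compute $K_i,S,F$ as in Algorithm 1. Put $N=S+F$ and $W=\sum_iK_iA_i$.
> 2. Put $A=W/N$ (or $A=1$ if $N=0$) and $B=1-A$.
> 3. For $j=0,\dots,S$, compute weights $C_j\propto\binom Sj\,j!\,(N-j)!\,B^{S-j}$ summing to $1$, with $0^0=1$.
>
> **Output:** the mixture $\sum_{j=0}^S C_j\,\mathrm{Beta}(1+j,1+N-j)$.

The contexts enter our bound only through the effective number of tests $T=\sum_{i=1}^t(1-B_i)$. If $T=0$, every test succeeds and nothing can be learned.

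**Theorem 2.** *In the dynamic setting, under Assumption 1 and with $T>0$, CSBP satisfies*

$$\sup_{x\in\mathcal X}\sqrt{R(x)}\le L\Delta+3\sqrt{\frac{D^d}{T\Delta^d}} \tag{5}$$

*for all $0<\Delta\le D$, and a query takes time $\mathcal O(t)$. In particular, the following hold as soon as the stated radius is at most $D$.*

*(a) Simplified setting. If all $B_i$ equal $B<1$, then $\Delta=(L^2(1-B)t)^{-1/(d+2)}$ gives*

$$\sup_{x\in\mathcal X}R(x)\le\big(1+3D^{d/2}\big)^2L^{\frac{2d}{d+2}}\big((1-B)t\big)^{-\frac2{d+2}}.$$

*(b) General setting. If $\bar B=\frac1t\sum_iB_i<1$, then $\Delta=(L^2t)^{-1/(d+2)}$ gives*

$$\sup_{x\in\mathcal X}R(x)\le\bigg(1+\frac{3D^{d/2}}{\sqrt{1-\bar B}}\bigg)^2L^{\frac{2d}{d+2}}\,t^{-\frac2{d+2}}.$$

**Remark 2.** Parts (a) and (b) give Theorems 3 and 4 of Rolland et al. (2019). Those theorems assume $\pi>0$, which their proofs use to make certain remainder terms exponentially small. No such terms arise here. The constant in their Theorem 4 involves the noise variance and inverse moments of the local average of the $A_i$. The constant in (b) depends on the contexts only through $\bar B$.

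## 5. Conclusions

The guarantee for SBP follows from an identity for a Gamma ratio and the variances of two binomial counts. For CSBP, one integration by parts takes the place of the binomial identities and tail bounds of the original analysis. In both cases we divide only by a deterministic quantity, so sparse or empty neighborhoods need no separate treatment.

**Discussion and future work.** Rolland et al. (2019) suggest contexts that act on $\pi$ through a polynomial. Our dynamic proof relies on $NAu-F$ being affine in $u$. It would be interesting to know which polynomial models admit an equally short analysis.

## A. Proofs

### A.1 Proofs of the point-wise lemmas

We recall two textbook facts. A unit-scale Gamma variable of shape $\alpha$ has mean and variance $\alpha$. If $U,V$ are independent unit-scale Gamma variables of shapes $\alpha,\beta$, then $U/(U+V)\sim\mathrm{Beta}(\alpha,\beta)$.

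**Proof of Lemma 1.** Given $(\alpha,\beta)$, draw $U,V$ as above and realize $\theta$ as $U/(U+V)$. Then $(1-\theta)U=\theta V$, so

$$(a+b)\theta-a=(1-\theta)(U-a)+\theta\,(b-V).$$

The right-hand side is a convex combination of $U-a$ and $b-V$, so its square is at most $(U-a)^2+(V-b)^2$. By the law of total variance, $\mathbb E(U-a)^2=a+\operatorname{Var}\alpha$ and $\mathbb E(V-b)^2=b+\operatorname{Var}\beta$. Dividing by $(a+b)^2$ gives the claim. ∎

**Proof of Lemma 2.** Let $g(u)=u(1-Au)f(u)$, a constant multiple of $u^{F+1}(1-Au)^{S+1}$. Then $g(0)=0$, $g(1)\ge0$ and $g'(u)=\big(F+1-(N+2)Au\big)f(u)$. Hence

$$0\le\int_0^1\big((u-c)g(u)\big)'\,du=\mathbb E\big[u(1-Au)+(u-c)(1-2Au)\big]-\mathbb E\big[(u-c)(NAu-F)\big].$$

Each of $u$, $1-Au$, $u-c$ and $1-2Au$ lies in $[-1,1]$, so the first expectation is at most $2$. ∎

### A.2 Proof of the rate in the static setting

Fix $x\in\mathcal X$ and $0<\Delta\le D$. Let $q=\Pr(K_1=1)$, and let $\bar\pi=\mathbb E[\pi(x_1)\mid K_1=1]$ be the average of $\pi$ over the neighborhood of $x$. Then

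$$q\ge(\Delta/D)^d,\qquad|\bar\pi-\pi(x)|\le L\Delta. \tag{6}$$

The first bound holds because the shrunken cube $x+\frac\Delta D(\mathcal X-x)$ lies in $\mathcal X$, by convexity, and within distance $\Delta$ of $x$. The second follows from Assumption 1.

**Proof of Theorem 1.** Put $n=tq$. The counts $S$ and $F$ are binomial with means $n\bar\pi$ and $n(1-\bar\pi)$, so $\operatorname{Var}S+\operatorname{Var}F\le n$. Lemma 1 with $\alpha=1+S$ and $\beta=1+F$ gives

$$\Big\|\theta-\frac{1+n\bar\pi}{n+2}\Big\|_{L_2}\le\frac{\sqrt{2n+2}}{n+2}\le\sqrt{\frac2n}.$$

The center $\frac{1+n\bar\pi}{n+2}$ differs from $\bar\pi$ by $\frac{|1-2\bar\pi|}{n+2}\le\frac1{2\sqrt n}$. Thus $\|\theta-\bar\pi\|_{L_2}\le2/\sqrt n$, and (6) yields (2).

For $\Delta=(L^2t)^{-1/(d+2)}$ we have $1/(t\Delta^d)=L^2\Delta^2=L^{2d/(d+2)}t^{-2/(d+2)}$, which gives (3). The two counts take one pass over the data. ∎

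### A.3 Proof of the rate in the dynamic setting

**Proof of Theorem 2.** The density of $\mathrm{Beta}(1+j,1+N-j)$ is $\frac{(N+1)!}{j!(N-j)!}\theta^j(1-\theta)^{N-j}$. With $u=1-\theta$, the output of CSBP therefore has density proportional to

$$\sum_{j=0}^S\binom SjB^{S-j}\theta^ju^{N-j}=u^F(\theta+Bu)^S=u^F(1-Au)^S.$$

So, given the data, $u$ has the law (4), and $NA=W$.

Keep $q$ and $\bar\pi$ as in (6), and put $m=qT$ and $c=1-\bar\pi$. Then $\mathbb EW=m$, and (1) gives $\mathbb EF=mc$. Each of $W$ and $F$ is a sum of independent $[0,1]$-valued variables, so its variance is at most its mean, and hence at most $m$. Let $r=\|u-c\|_{L_2}=\|\theta-\bar\pi\|_{L_2}$. Multiply the identity

$$m(u-c)=(Wu-F)+(F-mc)-u\,(W-m)$$

by $u-c$ and take expectations. The first term on the right contributes at most $2$, by Lemma 2 applied given the data. Each of the other two contributes at most $r\sqrt m$, by the Cauchy–Schwarz inequality and $0\le u\le1$. Therefore

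$$mr^2\le2+2r\sqrt m,\qquad\text{so}\qquad r\sqrt m\le1+\sqrt3<3 .$$

Together with (6), this proves (5). In case (a) we have $1/(T\Delta^d)=L^2\Delta^2$, and in case (b) we have $1/(T\Delta^d)=L^2\Delta^2/(1-\bar B)$. Substituting into (5) and squaring gives the two stated bounds.

Finally, $S$, $F$ and $W$ take one pass over the data. The weights are obtained by starting from $C_S=1$, applying $C_{j-1}=B\,\frac{N-j+1}{S-j+1}\,C_j$ for $j=S,\dots,1$, and normalizing. This takes $\mathcal O(t)$ arithmetic operations. ∎
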